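# When Both Flowers Are Risky: The Exact Condition for Complete Reversal of Learned Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that tracks recent rewards can come to avoid risk without having a utility function. Niv, Joel, Meilijson and Ruppin (2002) proved this for a choice between a constant and a variable reward, assuming that the reciprocal of the choice function is convex. We ask how much of their conclusion survives when both rewards vary. We study the delta rule with a fixed learning rate, bounded rewards, and a choice probability that is a continuous, symmetric, everywhere positive distribution function of the difference between the two learned values. For probit choice, which satisfies their convexity assumption, the conclusion fails completely. At every learning rate, a mean-preserving spread of a reward can be chosen over that reward with long-run frequency arbitrarily close to one. We then identify all choice functions in this class that permit such a reversal. It is impossible exactly when some fixed increase in the value gap always multiplies the error probability by a factor bounded away from both zero and one. This condition does not depend on the learning rate. The reversing examples use rare losses and reward ranges that are not bounded in advance.

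## 1 Introduction

An animal that learns from its own choices also decides which of its estimates will be corrected. It returns to an overrated food source and discovers the mistake, whereas it may leave an underrated one alone for a long time. March (1996) showed by simulation that this asymmetry can produce risk aversion, and Denrell and March (2001) named it the hot stove effect.

Niv et al. (2002) found the same behavior in artificial bees with evolved learning rules, and gave a proof for the delta rule. Suppose that one flower is constant and the other is variable with the same mean. If the reciprocal of the choice function is convex, the variable flower receives at most half of the visits, and its share falls as the learning rate rises. Their footnote 2 points out that the argument does not cover two variable flowers, although their simulations show risk aversion there too. This leaves a question: **when both flowers vary, how large a share can the riskier one obtain?**

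The closest subsequent work is that of Denrell (2005, 2007), who obtained long-run formulas for this kind of learning. These make logistic choice exactly solvable, and in that case the riskier flower obtains at most one half. Denrell (2007) also observed that, under other choice rules, a negatively skewed gamble can be preferred to a sure reward. The convexity assumption of Niv et al. excludes that mechanism. Oyarzun and Sarin (2013) characterized risk-averse rules that update choice probabilities, and Perepelitsa (2019) studied risk attitudes under short-term memory. Haupt and Narayanan (2024) proved risk aversion for ε-greedy sample averaging in the presence of a deterministic option. Denrell (2024) extended the bias in beliefs to adaptive sample sizes. We know of no result that settles the two-variable problem for general choice functions.

We show that **the convexity assumption gives no bound below one on the share of the riskier flower**, and we find the necessary and sufficient condition for such a bound to exist. Error probabilities that decay faster than exponentially permit complete reversal. So do error probabilities that decay more slowly, for a different reason. Uniformly exponential decay prevents it, even when the choice function is far from logistic.

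Section 2 defines the model. Section 3 states the results and describes the mechanisms, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2 The Model

Two flowers yield independent draws of bounded rewards $X$ and $Y$. The bee holds weights $x$ and $y$. It visits $X$ with probability $p(x-y)$, and otherwise visits $Y$. A **choice function** $p$ is continuous, nondecreasing and strictly positive, with

$$p(z)+p(-z)=1,\qquad p(-\infty)=0 .$$

Only the weight $w$ of the visited flower changes. After a reward $R$ it becomes

$$\lambda w+\eta R,\qquad 0<\eta\le 1,\quad \lambda=1-\eta. \tag{1}$$

The weights form a Feller chain on a compact square, so a stationary law $\pi$ exists. The visit frequencies under $\pi$ are $f_X=E_\pi\, p(x-y)$ and $f_Y=1-f_X$. All our bounds hold for every stationary law. Limit points of the empirical distribution of such a chain are almost surely stationary. The bounds therefore also apply to every limit point of the observed visit frequencies, from any initial weights.

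Following Rothschild and Stiglitz (1970), $X$ is **riskier** than $Y$ if $E\phi(X)\ge E\phi(Y)$ for every convex $\phi$. Equivalently, $X$ is distributed as $Y$ plus a conditionally fair gamble. Adding one constant to all rewards and weights does not change the choices, so we may use negative rewards in the proofs.

We call $p$ **uniformly exponential** if, for some $\ell>0$,

$$0<\inf_{z\ge0}\frac{p(-z-\ell)}{p(-z)}\le\sup_{z\ge0}\frac{p(-z-\ell)}{p(-z)}<1. \tag{2}$$

The logistic and Laplace functions satisfy (2). So do functions with tails $z^\alpha e^{-z}$ or $e^{-z\pm\sqrt z}$. The probit function does not, nor do functions with power tails or with tails $\exp(-z^\alpha)$, $\alpha\neq1$.

## 3 Results

### 3.1 Complete Reversal and Its Boundary

**Theorem 1.** *Fix a choice function $p$ and a learning rate $0<\eta\le1$.*

*(a) If $p$ is not uniformly exponential, then for every $\epsilon>0$ there are nonnegative, finitely valued rewards, with $X$ riskier than $Y$, for which $f_X>1-\epsilon$.*

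*(b) If $p$ is uniformly exponential, there is a finite $C(p,\eta)$ such that $f_X\le C(p,\eta)f_Y$ for all bounded rewards with $X$ riskier than $Y$.*

The probit function is log-concave, so its reciprocal is convex. Hence **a probit bee never prefers a fair gamble to a sure reward, yet it can devote more than 99% of its visits to the riskier of two variable flowers.** The same is true when $p(-z)=\frac12(1+z)^{-2}$ for $z\ge0$, which also has a convex reciprocal.

### 3.2 Two Mechanisms of Reversal

In the main constructions, $Y$ usually pays zero and occasionally inflicts a large loss. The flower $X$ inflicts losses equally often, but each is usually a little milder and rarely more severe. After a loss, the bee stays away from the offending flower until it either makes an error or suffers a comparable loss at the other flower.

If $p$ has a slowly decaying tail, deepening a large loss hardly lengthens the wait for an error. The severe losses of $X$ then cost it little. Its milder losses matter a great deal, because they are too shallow to send the bee back to a discredited $Y$.

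If $p$ has a rapidly decaying tail, slightly softening a large loss makes errors much more likely. The bee soon returns to $X$ after a mild loss, while a loss at $Y$ causes a long absence. Our construction uses $K$ widely separated loss sizes. Their effects add, giving $f_X/f_Y\ge K/7$.

### 3.3 Near-Logistic Choice and the Learning Rate

The constant in Theorem 1(b) is not explicit. Near the logistic function, a perturbation of the known exact solution gives an explicit one.

**Proposition 2.** *Suppose that $|\log[p(z)/p(-z)]-\beta z|\le b$ for all $z$, where $\beta>0$. If $X$ is riskier than $Y$, then $f_X\le e^b f_Y$ at every learning rate.*

The case $b=0$ is the logistic result mentioned in the Introduction. For Laplace choice the proposition gives $f_X\le2/3$. Even under logistic choice, however, the ordering by learning rate does not extend to two variable flowers.

**Proposition 3.** *Let $p$ be logistic, and fix $0<q_X<q_Y<1$ and $\eta<1$. Let flower $Z\in\{X,Y\}$ pay $m/q_Z$ with probability $q_Z$, and zero otherwise. For all sufficiently large $m$, the riskier flower $X$ is visited less often at learning rate $\eta$ than at learning rate $1$.*

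## 4 Discussion

With one constant flower, learned risk aversion follows from the convexity of a single function. With two variable flowers, the bad outcomes of each flower determine when the other is forgiven. Theorem 1 identifies exactly when this interaction can reverse risk aversion completely.

The criterion concerns only the tails of $p$. Any choice function can be moved to either side of it by a change outside a bounded interval. Choice data over a bounded range of value gaps therefore cannot justify a claim of risk aversion for all reward distributions. Nor is there a common ceiling below one for all uniformly exponential functions, since we can attach exponential tails to the probit function beyond the range used by a reversing example.

The examples involve extremely rare losses. They limit what can be proved, and we do not offer them as predictions about ordinary foraging. They do not contradict the simulations of Niv et al., which concern two all-or-nothing flowers. We have not determined which choice functions have a ceiling of exactly one half, whether $C(p,\eta)$ can always be taken independent of $\eta$, or what happens under heterosynaptic updating.

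## APPENDIX

### A.1 Mathematical Analysis: Runs of Visits

For a reward $Z$ with independent copies $Z_n$, put

$$\bar Z=\sum_{n\ge0}\eta\lambda^nZ_n ,$$

with $\lambda^0=1$. The law of $\bar Z$ is the unique invariant law of $W_n=\lambda W_{n-1}+\eta Z_n$. If $X$ is riskier than $Y$, then $\bar X$ is riskier than $\bar Y$, as one sees by adding the fair gambles term by term.

For this chain started at $W_0=u$, and for $\phi\ge0$, define

$$V_Z^s\phi(u)=E\sum_{n\ge1}\phi(W_n)\prod_{1\le j<n}p(W_j-s),\qquad U_Z^s\phi(u)=p(u-s)V_Z^s\phi(u).$$

Thus $U_Z^s\phi(u)$ is the expected sum of $\phi$ over a possibly empty *run* of consecutive visits to $Z$, against a competing weight $s$. At weight $w$ the run stops with probability $p(s-w)$. In $V$ the first visit is forced. The mean lengths $U_Z^s1(u)$ and $V_Z^s1(u)$ are nondecreasing in $u$ and nonincreasing in $s$.

Let $\sigma_X$ and $\sigma_Y$ be the stationary laws of $(x,y)$ just after a visit to $X$ and to $Y$, respectively.

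**Lemma 1.** *The weight $x$ is distributed as $\bar X$ both just before and just after a visit to $X$. For $\Phi\ge0$,*

$$f_YE_{\sigma_Y}\Phi(x,y)=f_XE_{\sigma_X}\big[U_Y^x\Phi(x,\cdot)(y)\big]. \tag{3}$$

*The same statements hold with the flowers exchanged. Moreover,*

$$E\big[p(s-\bar Z)V_Z^s\phi(\bar Z)\big]=E\phi(\bar Z). \tag{4}$$

**Proof.** Stationarity gives $E\big[p(x-y)\{\phi(\lambda x+\eta X)-\phi(x)\}\big]=0$ for bounded $\phi$. So the law of $x$ at visits to $X$ is invariant under (1).

The two identities are return-time decompositions in the manner of Kac (1947). For (3), assign each visit to $Y$ to the last preceding visit to $X$. For (4), take a stationary chain $W_n$, mark time $n$ with probability $p(s-W_n)$, and decompose $E\phi(W_0)$ according to the last mark strictly before time $0$. In both cases the preceding event exists almost surely, because $p$ is bounded away from zero on compact sets. ∎

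### A.2 Proof of Theorem 1(a)

In all the examples $Y\le0$, so $y\le0$ in stationarity. Put $T(s)=U_Y^s1(0)$. Then

$$T(s)\le 1/p(s). \tag{5}$$

Suppose that a set of reward strings for $Y$, of length $m$, has probability $q$, and that each string takes the weight from $0$ to at most $w$. Every block of $m$ visits then ends the run with conditional probability at least $q\,p(s-w)$. Hence

$$T(s)\le \frac{m}{q\,p(s-w)}. \tag{6}$$

**Lemma 2.** *Let $Y\le0$ and let $z$ be real. Set*

$$\Delta=E[T(\bar X);\bar X<z],\qquad \Gamma=E\big[U_X^{\eta Y}1(z)\big].$$

*Then $f_Y/f_X\le\Delta+1/\Gamma$.*

**Proof.** By (3), $f_Y\sigma_Y(x<z)\le f_X\Delta$. After a visit to $Y$ we have $y\le\eta Y$, where the fresh reward $Y$ is independent of $x$. Exchanging the flowers in (3) therefore gives $f_X\ge f_Y\sigma_Y(x\ge z)\Gamma$. Combine the two bounds. ∎

**The rewards.** Take levels $L_1<\dots<L_K$ and probabilities $\mu_k$ with sum at most $1/2$. Let $\eta Y=-L_k$ with probability $\mu_k$, and let $Y=0$ otherwise. When $Y=0$, set $X=0$. On a loss of level $k$, set

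$$\eta X=\begin{cases}-L_k+a_k&\text{with probability }1-t\quad\text{(a mild loss)},\\-L_k-d_k&\text{with probability }t\quad\text{(a severe loss)},\end{cases}$$

where $(1-t)a_k=td_k$ and $0<a_k\le d_k\le d\le L_1$. Then $X$ is riskier than $Y$.

Given a precision $0<\varepsilon\le1$, put $H_k=\lceil\log^2L_k\rceil$. We always take $L_k\ge3$ large enough that $2L_k\lambda^{H_k}/\eta\le\varepsilon/K$.

In the series for $\bar X$, call $n$ the *age* of the reward $X_n$. Let $A_j$ be the event that $j$ is the largest level $k$ having a loss of age in $[1,H_k]$. Losses older than the horizon $H_k$ of their own level contribute at least $-\varepsilon$ altogether. Therefore

$$\bar X\ge\eta X_0-\varepsilon\quad\text{if no }A_j\text{ occurs}. \tag{7}$$

**Lemma 3.** *For a constant $C$ depending only on $K$, $d$ and $\eta$,*

$$E[T(\bar X);A_j]\le \frac{C\mu_jL_j^2}{p(-\lambda L_j-C)}.$$

**Proof.** Record the string $\omega=(Y_0,\dots,Y_{H_j})$, and put $w(\omega)=\sum_{n\le H_j}\eta\lambda^nY_n$. On $A_j$, the entries of positive age include a loss of level $j$ and none of higher level. Every loss older than $H_j$ is also older than its own horizon. So $\bar X\ge w(\omega)-d/\eta-1$.

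Group these strings according to $Y_0$, the least positive age $n$ of a level-$j$ loss, and the integer part of $w(\omega)-\eta Y_0$. There are at most $(K+1)H_j(L_j/\eta+2)$ groups.

Consider a group of probability $q$, and replace the loss of age $n$ by zero in each of its strings. This map is injective, raises $w$ by at most $\lambda L_j$, and multiplies probabilities by at least $1/(2\mu_j)$. Apply (6) to its image. When $A_j$ occurs and $\omega$ is in the group, we get

$$T(\bar X)\le\frac{2\mu_j(H_j+1)}{q\,p(-\lambda L_j-d/\eta-2)}.$$

This event has probability at most $q$. Summing over the groups proves the lemma. ∎

Write $g(r)=-\log p(-r)$ for $r\ge0$, and suppose that (2) fails for every $\ell$. There are three cases.

**Case 1: the supremum in (2) is below one for some $\ell$.**

The infimum for that $\ell$ must be zero. Hence there are $c,c'>0$ such that

$$g(r+u)-g(r)\ge cu-c'\quad(r,u\ge0),\qquad \limsup_{r\to\infty}\,[g(r+a)-g(r)]=\infty\quad(a>0). \tag{8}$$

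The second assertion follows by subdividing intervals of length $\ell$.

Fix $K\ge2$, and let $t=p(-2)/K^2$ and $d=d_K=1$. For $k=K,\dots,1$ define

$$a_k=\frac{td_k}{1-t},\qquad d_{k-1}=\frac{\eta a_k}{4}.$$

Put $\varepsilon=a_1/4$, $z=-\varepsilon$ and $L_0=0$. We choose $L_1,\dots,L_K$ in this order.

At stage $k$, let $b_k=L_{k-1}/\eta$. For $k\ge2$, a long enough string of losses of level $k-1$ takes the weight of $Y$ to at most $-b_k+a_k/4$. By (6), or by (5) when $k=1$,

$$T(s)\le C_k/p(s+b_k-a_k/4), \tag{9}$$

where $C_k$ depends only on choices already made. Set

$$\mu_k=p(-L_k+b_k+a_k/4).$$

By the second part of (8), there are arbitrarily large $L_k$ with

$$C_k\mu_k/p(-L_k+b_k+a_k/2)\le K^{-2}. \tag{10}$$

By the first part, the bound of Lemma 3 for $A_k$ tends to zero as $L_k\to\infty$. Choose $L_k$ satisfying (10) and so large that this bound is at most $K^{-2}$. Require also that $\mu_1\le1/12$ and, for $k\ge2$, that $\mu_k\le\mu_{k-1}/2$.

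We first bound $\Delta$. The events $A_j$ contribute at most $1/K$ in total. Outside them, (7) shows that $\bar X<z$ requires a loss of age zero.

- A mild loss of level $k$ gives $\bar X\ge-L_k+3a_k/4$. By (9) and (10), it contributes at most $K^{-2}$.
- A severe loss of level $k$ gives $\bar X\ge-L_k-2$. By (6) with $m=1$, it contributes at most $\mu_kt/(\mu_kp(-2))=K^{-2}$.

Thus $\Delta\le3/K$.

To bound $\Gamma$, consider a run of $X$ from $z$ against $-L_k$. Until its first loss of level at least $k$, the weight is at least

$$-(L_{k-1}+d_{k-1})/\eta=-b_k-a_k/4 .$$

During this time each decision stops the run with probability at most $\mu_k$. Each visit brings a loss of level at least $k$ with probability at most $2\mu_k$. The mean length is therefore at least $\sum_{n\ge1}(1-3\mu_k)^n\ge1/(4\mu_k)$.

Summing over $k$ gives $\Gamma\ge K/4$. By Lemma 2, $f_Y/f_X\le7/K$, and $K$ was arbitrary.

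**Case 2: $p(-r)\ge r^{-1/2}$ for arbitrarily large $r$.**

Here the negative-skew mechanism noted by Denrell (2007) suffices. Let $Y=0$. Let $X=-r$ with probability $\mu=a/(a+r)$, and $X=a$ otherwise. Put $H=\lceil\log^2r\rceil$. For large $r$ we have $\bar X\ge a-1$ unless one of the last $H$ rewards was $-r$. Always $\bar X\ge-r$. By (3), along the given values of $r$,

$$\frac{f_Y}{f_X}=E\,\frac{p(-\bar X)}{p(\bar X)}\le\frac{p(1-a)}{p(a-1)}+H\mu\sqrt r .$$

Let $r\to\infty$, and then $a\to\infty$.

**Case 3: the supremum in (2) is one for every $\ell$, and $p(-r)\le r^{-1/2}$ for all large $r$.**

Fix $M\ge10$. Choose $a\ge1$ with $p(1-a)\le M^{-2}$, and put

$$t=M^{-3},\qquad d=(1-t)a/t,\qquad B=d+2 .$$

Choose $0<\gamma<1$ with $(6/\eta)^\gamma<3/2$. We claim that there are arbitrarily large $r$ that satisfy $g(r+B)\le g(r)+2$ together with one of the following:

(i) $g(3r/\eta)\le\frac32g(r)$;

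(ii) $g(r)-g(u)\ge r^\gamma-u^\gamma$ for all $0\le u\le r$.

Suppose first that $g(u)-u^\gamma$ is unbounded above. Since $g$ increases by at most one on some arbitrarily long intervals, there are arbitrarily large $r_0$ with $g(r_0+B)\le g(r_0)+1$. Let $r$ maximize $g(u)-u^\gamma$ on $[0,r_0]$. Then (ii) holds, and $r\to\infty$ as $r_0\to\infty$. For large $r$,

$$g(r+B)\le g(\min\{r+B,r_0\})+1\le g(r)+(r+B)^\gamma-r^\gamma+1\le g(r)+2 .$$

Otherwise $g(u)=O(u^\gamma)$. By the choice of $\gamma$, there are arbitrarily large $u$ with $g(6u/\eta)\le\frac32g(u)$. Since $g(2u)=o(u)$, some $r\in[u,2u]$ has $g(r+B)\le g(r)+1$. This $r$ satisfies (i), which proves the claim.

Use a single level, with $a_1=a$, $d_1=d$, $\varepsilon=1$, and

$$L=r+1,\qquad \mu=M^2p(-r),\qquad z=-L+a-1 .$$

Write $H=H_1$. Limits below are taken along the values of $r$ just found, with $M$ fixed.

Outside $A_1$, the event $\bar X<z$ requires a severe loss of age zero, and then $\bar X\ge-r-B$. By (5), this contributes at most $\mu t/p(-r-B)\le e^2/M$ to $\Delta$.

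Under (ii), the contribution of $A_1$ tends to zero by Lemma 3. Under (i), note that a single loss among ages $0,\dots,H$, if its age is positive, leaves $\bar X\ge-\lambda(L+d)-1\ge z$ for large $r$. So $A_1\cap\{\bar X<z\}$ requires two such losses. As $\bar X\ge-3r/\eta$, its contribution is at most

$$\frac{(H+1)^2\mu^2}{p(-r)^{3/2}}=(H+1)^2M^4p(-r)^{1/2}\longrightarrow0 .$$

In either case, $\Delta\le8/M$ for large $r$.

Now run $X$ from $z$ against $-L$, and draw $n=\lfloor M/\mu\rfloor$ rewards in advance. Count time zero as a loss. Except with probability

$$n\mu t+(1+n\mu)H\mu\le M^{-2}+o(1),$$

no loss is severe and successive losses are more than $H$ steps apart. On this event the weight is at least $z$ at each loss, at least $-\lambda L$ during the next $H$ steps, and at least $-1$ at all other times. The probability that the event holds but the run ends before $n$ visits is therefore at most

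$$(1+n\mu)\big[p(1-a)+Hp(-\eta L)\big]+np(-r)\le\frac{1+M}{M^2}+\frac1M+o(1).$$

For large $r$, the run thus lasts $n$ visits with probability at least $1/2$. Hence $\Gamma\ge\mu n/2\ge M/4$. By Lemma 2, $f_Y/f_X\le12/M$, and $M$ was arbitrary.

In all three cases, a translation makes the rewards nonnegative. ∎

### A.3 Proof of Theorem 1(b)

We write $F\lesssim G$ when $F\le CG$ with $C$ depending only on $p$ and $\eta$. The letter $Z$ stands for either flower. We construct a convex function $\psi$ whose mean after visits to $X$ is a fixed constant $\delta$. We then bound the rate at which $\psi$ accumulates by a multiple of $f_Y$.

Condition (2) implies that, for every sufficiently small fixed $\theta>0$,

$$p(z+1)\lesssim p(z),\qquad p(-z)\le-\log p(z)\lesssim e^{-\theta z}\qquad(z\in\mathbb R), \tag{11}$$

$$p(z-b)\lesssim e^{-\theta b}p(z)\qquad(z\le2,\ b\ge0). \tag{12}$$

The convex function $\Pi(z)=\int_{-\infty}^zp$ consequently satisfies

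$$p(z)\lesssim\Pi(z)\lesssim p(z)1_{\{z\le1\}}+z_+ .$$

Define

$$P_Z(s)=Ep(s-\bar Z),\qquad P_Z^+(s)=E[p(s-\bar Z);\bar Z\ge s-1],\qquad Q_Z(s)=E\,\Pi(s-\bar Z),$$

and abbreviate $P=P_Y$. We have $Q_Z'=P_Z$ and $Q_Y\le Q_X$.

**The test function.** Let $0<\delta<1$. The function $s\mapsto\int_{-\infty}^s\Pr(\bar X\le u)/P(u)\,du$ is continuous, vanishes for very negative $s$, and is unbounded. Translate both rewards so that it equals $\delta$ at $s=0$. Put

$$h(w)=\frac{1_{\{w<0\}}}{P(w)},\qquad \psi(w)=\int_w^\infty h .$$

Since $h$ is nonincreasing, $\psi$ is convex. Therefore

$$E\psi(\bar Y)\le E\psi(\bar X)=\delta. \tag{13}$$

For $s\le0$ we have $(s-w)_+\le P(s)\psi(w)$, and so

$$P(s)\lesssim Q_Y(s)\le Q_Z(s)\lesssim P_Z^+(s)+\delta P(s).$$

Fix $\delta$, depending only on $p$, small enough that the last term can be absorbed. Then

$$P(s)+P_Z(s)\lesssim Q_Z(s)\lesssim P_Z^+(s)\qquad(s\le0). \tag{14}$$

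In particular, $Q_Y\lesssim Q_Y'$ on $(-\infty,0]$, and $Q_Y$ is comparable to $P$ there. Integrate this inequality and decrease $\theta$ if necessary, still depending only on $p$. We obtain $P(s)\lesssim e^{-\theta(w-s)}P(w)$ for $s\le w\le0$. Together with (11), this gives

$$\psi(w)\lesssim h(w)\lesssim h(s)e^{-\theta(w-s)}\qquad(s<0,\ w\ge s), \tag{15}$$

$$e^{-\theta w}/P(0)\lesssim h(w)\lesssim\psi(w)\qquad(w\le-1). \tag{16}$$

**Lemma 4.** *Let $\kappa=Ee^{-\theta\eta Z}$. Then $\kappa\lesssim1$. For each fixed $A>0$, with a constant that may also depend on $A$,*

$$E\big[p(s-\bar Z)(2+\bar Z_+)^{A\kappa}\big]\lesssim P_Z(s)\qquad(s\le1). \tag{17}$$

*If $s\le0$, $b\ge0$ and $W_0\ge s-b$, then*

$$Ee^{-\theta(W_n-s)}\lesssim e^{\theta b}\kappa e^{\theta\eta s}\qquad(n\ge1). \tag{18}$$

**Proof.** Let $\tilde E$ denote expectation under the law of $\bar Z$ reweighted in proportion to $e^{-\theta\bar Z}$. Invariance gives $Ee^{-\theta\bar Z}=\kappa Ee^{-\theta\lambda\bar Z}$. Hence $\tilde Ee^{\theta\eta\bar Z}=1/\kappa$.

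By (16), (13), (14) and (11),

$$E[e^{-\theta\bar Z};\bar Z<-1]\lesssim P(0)\lesssim P_Z^+(0)\lesssim E[e^{-\theta\bar Z};\bar Z\ge-1].$$

So the reweighted probability of $\{\bar Z\ge-1\}$ is bounded away from zero. It follows that $\kappa\lesssim1$.

Put $k=\min\{\kappa,1\}$. Since $\kappa\lesssim k$, we have $(2+w_+)^{A\kappa}\lesssim(1+e^{\theta\eta w})^k$. By Jensen's inequality,

$$\tilde E(2+\bar Z_+)^{A\kappa}\lesssim(1+1/\kappa)^k\le e .$$

This mean remains bounded after conditioning on $\bar Z\ge-1$.

On $w\ge-1$, (12) shows that $p(s-w)e^{\theta w}$ is within constant factors of a nonincreasing function. Reweighting by a nonincreasing function cannot raise the mean of a nondecreasing one. This bounds the part of (17) on $\{\bar Z\ge-1\}$. On the remaining part, the factor $(2+\bar Z_+)^{A\kappa}=2^{A\kappa}$ is bounded.

Finally, Jensen's inequality gives $Ee^{-\theta\eta\lambda^jZ}\le\kappa^{\lambda^j}$. The left side of (18) is thus at most

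$$e^{\theta b}e^{\theta s(1-\lambda^n)}\kappa^{1+\lambda+\dots+\lambda^{n-1}} .$$

Here $1-\lambda^n\ge\eta$, and the exponent of $\kappa$ lies in $[1,1/\eta]$. ∎

**Lemma 5.** *There is $D\ge1$, depending only on $p$ and $\eta$, with the following property. If $s\le-D$ and $\phi=\psi\,1_{(s,\infty)}$, then $V_X^s\phi(u)\lesssim h(s)$ for all $u$.*

**Proof.** Let $S=\sup_{s<u<0}V_X^s\phi(u)$. This is finite because the rewards are bounded. Stopping at the first entry into $(s,0)$ shows that $V_X^s\phi(u)\le\psi(s)+S$ for every $u$. By (15), it suffices to bound $S$.

Fix $u\in(s,0)$ and $v\ge s-1$. Couple a run $W$ from $u$ against $s$ with a run $W'$ from $v$ against $s-1$. Force both first visits. Use the same rewards, and the same uniform variables for the stopping decisions.

The second run can stop strictly before the first only at a time when $W_n'<W_n-1$. Since $W_n'-W_n=\lambda^n(v-u)$, this requires $n\lesssim\log(2+|s|)$. By (11) and (18), the probability that it happens is $\lesssim e^{\theta\eta s}\log(2+|s|)$. Choose $D$ so that this probability is at most $1/2$ for all $s\le-D$. When it does happen, the rest of the first run contributes at most $\psi(s)+S$ in expectation.

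While both runs continue, (15) and the monotonicity of $h$ give

$$\phi(W_n)-\psi(W_n')\lesssim\min\{1,\lambda^n(v-s)_+\}\,h(s)e^{-\theta(W_n-s)}.$$

By (18), the expected sum of the right side over $n\ge1$ is

$$\lesssim h(s)\,\kappa e^{\theta\eta s}\log\big(2+(v-s)_+\big)\lesssim h(s)(2+v_+)^\kappa .$$

Taking the supremum over $u$ yields

$$S\le V_X^{s-1}\psi(v)+\tfrac12\big(\psi(s)+S\big)+Ch(s)(2+v_+)^\kappa .$$

Thus $S\lesssim V_X^{s-1}\psi(v)+h(s)(2+v_+)^\kappa$. Multiply by $p(s-1-v)$ and integrate over $v\ge s-1$ against the law of $\bar X$. By (11), (4), (13) and (17),

$$S\,P_X^+(s)\lesssim\delta+h(s)P_X(s).$$

Now (14) gives $S\lesssim h(s)$. ∎

**Lemma 6.** *If $s<0$ and $u\ge s-D$, then $h(s)\lesssim U_Y^s1(u)$.*

**Proof.** By monotonicity we may take $u=s-D$. Since $p(-D)$ is a positive constant, it suffices to bound $V_Y^s1(u)$ from below.

For any $v$, drive $W$ from $u$ and $W'$ from $v$ by the same rewards. Let $N\ge1$ be the least integer with $\lambda^N(v-u)_+\le1$. Then

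$$N\lesssim\log(2+|s|)+\log(2+v_+).$$

For $j\ge N$ we have $p(W_j-s)\ge p(W_j'-s-1)$. Therefore

$$\sum_{n\ge1}\prod_{1\le j<n}p(W_j-s)\ \ge\ \Big(\prod_{1\le j<N}p(W_j-s)\Big)\Big(\sum_{n\ge1}\prod_{1\le j<n}p(W_j'-s-1)\Big).$$

Both factors on the right are nondecreasing functions of the independent rewards. By the inequality of Harris (1960), the mean of their product is at least the product of their means.

By Jensen's inequality, (11) and (18), the first factor has mean at least

$$\exp\big(-CN\kappa e^{\theta\eta s}\big)\gtrsim(2+v_+)^{-A\kappa},$$

where $A$ depends only on $p$ and $\eta$. Hence

$$V_Y^{s+1}1(v)\lesssim(2+v_+)^{A\kappa}\,V_Y^s1(u).$$

Multiply by $p(s+1-v)$ and integrate against the law of $\bar Y$. By (4), (17) and (11),

$$1\lesssim P(s+1)V_Y^s1(u)\lesssim P(s)V_Y^s1(u). \qquad ∎$$

**Completion of the proof.** By Lemma 1 and (13),

$$\delta f_X=f_XE_{\sigma_X}[\psi(x);y\ge x-D]+f_XE_{\sigma_X}[\psi(x);y<x-D].$$

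By (15), Lemma 6 and (3), the first term is $\lesssim f_XE_{\sigma_X}U_Y^x1(y)=f_Y$.

In the second term, only states with $y<-D$ and $x>y$ contribute. Apply (3) with the flowers exchanged, followed by Lemma 5, (16) and (13). The term is

$$\lesssim f_YE[h(\bar Y);\bar Y<-D]\lesssim f_YE\psi(\bar Y)\le\delta f_Y .$$

Since $\delta$ depends only on $p$, we conclude that $f_X\lesssim f_Y$. ∎

### A.4 Proofs of Propositions 2 and 3

The hypothesis of Proposition 2 gives $p(x-y)e^{-\beta x}\le e^bp(y-x)e^{-\beta y}$. Integrating against $\pi$ and using Lemma 1, we obtain

$$f_XEe^{-\beta\bar X}\le e^bf_YEe^{-\beta\bar Y}.$$

Convexity gives $Ee^{-\beta\bar X}\ge Ee^{-\beta\bar Y}$, which proves Proposition 2.

For logistic choice, $b=0$ and the displayed inequality is an equality. This recovers the exact solution

$$\frac{f_Y}{f_X}=\prod_{n\ge0}\frac{E\exp(-\beta\eta\lambda^nX)}{E\exp(-\beta\eta\lambda^nY)}.$$

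For the rewards of Proposition 3, every factor is at least one. As $m\to\infty$, each factor with $\lambda^n>0$ tends to $(1-q_X)/(1-q_Y)>1$. At learning rate $1$ there is only one such factor, so the product stays bounded. At any smaller rate there are infinitely many, so the product tends to infinity. ∎
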